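# Factorial Lower Bounds for Stationary Safest and Shortest Path Policies with One Negative Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Safest and Shortest Path problem (S³P) asks for a deterministic stationary policy that maximizes the goal probability and, subject to this, minimizes the mean cost of successful runs. Teichteil-Königsbuch (2012) proved that such a policy exists for arbitrary costs, but gave optimality equations only for positive costs. We determine the price of removing this restriction. Every S³P with $n$ states can be solved with at most $n!$ linear programs. Under the Strong Exponential Time Hypothesis, for no $\varepsilon>0$ can it be solved in time $(n!)^{1-\varepsilon}$ times a polynomial. This holds for problems of polynomial size, without dead ends, in which one transition costs $-1$ and all other transitions from non-goal states cost $1$. Without any hypothesis, some problems of this kind require size $(n!)^{1-\varepsilon}$ for every exact linear program or Bellman system in which the costs enter only through the objective, and affinely. Deterministic problems, by contrast, need only $2^n$ times a polynomial.

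## Introduction

The S³P criterion (Teichteil-Königsbuch 2012; see also Kolobov, Mausam, and Weld 2012) is well defined for every finite goal-oriented MDP. Proposition 1 of that paper obtains an optimal policy for arbitrary costs from the finiteness of the set of stationary policies. Its Theorem 3 replaces enumeration by dynamic programming when costs are positive. The paper leaves open whether anything comparable is possible in general.

Later work gives polynomial algorithms for two neighbouring problems. Guillot and Stauffer (2017) handle stochastic shortest paths without negative-cost transition cycles. Baier et al. (2018) allow arbitrary integer weights, but optimize over history-dependent policies, for which the optimum may be $-\infty$.

For the finite optimum over deterministic stationary policies, the only lower bounds we know come from deterministic graphs. There the problem is to find a cheapest simple path. It is NP-hard, and the closely related travelling salesman problem needs exponentially large linear programs (Fiorini et al. 2015; Rothvoß 2017). Such arguments cannot exceed $2^n$ times a polynomial, because dynamic programming over subsets attains that bound (Held and Karp 1962). One could therefore hope for a similar algorithm for S³Ps.

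In this paper we show that the right order of growth is $n!$. First, we give an algorithm and a Bellman system of this size, up to a polynomial factor (Theorem 1). Second, we prove a time lower bound of $(n!)^{1-\varepsilon}$ under the Strong Exponential Time Hypothesis (Theorem 2). With a large fixed number $d$ of actions per state, the Exponential Time Hypothesis gives $d^{\Omega(n)}$ (Proposition 1). Finally, we prove the bound $(n!)^{1-\varepsilon}$ unconditionally for the linear formulations defined below, which include Bellman equations on enlarged state spaces (Theorem 3). One negative transition suffices for all three lower bounds.

Several ingredients have precedents. Filar and Krass (1994) embedded Hamiltonian cycles in MDPs. Packing about $\log n$ Boolean variables into one position is a standard route to superexponential bounds (Kim and Gonçalves 2012; Lokshtanov, Marx, and Saurabh 2018). Balaji et al. (2019) simulate monotone circuits by MDPs, and Piribauer and Baier (2024) store a signed number as a difference of two state values. Our main task is to test a formula on about $n\log_2 n$ variables using only minima and averages, polynomially many actions, and a small fraction of the states.

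**Goal-oriented MDPs and S³Ps.** An instance $\mathcal M$ consists of a finite MDP $\langle S,A,T,c,G\rangle$ with rational data and an initial state $s_0\notin G$. Goal states are absorbing and cost nothing. We write $n=|S|$, $\|\mathcal M\|$ for the bit size, and $[k]=\{1,\dots,k\}$. *Policies are deterministic and stationary throughout.*

Let $P^\pi(s)$ be the probability of reaching $G$ from $s$ under $\pi$, and $P^*(s)$ its maximum over $\pi$. A policy is *safest* if $P^\pi=P^*$; such policies always exist. It is *proper* if $P^\pi\equiv1$. Assume $P^*(s_0)>0$. For a safest $\pi$, let $C^\pi$ be the expected total cost from $s_0$, conditioned on reaching $G$. The problem is to compute
$$\mathrm{OPT}=\min\{C^\pi:\pi\text{ is safest}\}.$$

An instance is *almost unit* if it has a proper policy and all transitions from non-goal states cost $1$, except for one that costs $-1$. In that case the safest policies are the proper ones, and $C^\pi$ is the ordinary expected total cost.

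**Complexity hypotheses.** The Exponential Time Hypothesis (ETH) says that, for some $\xi>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\xi N})$. The strong version (SETH) says that for every $\xi>0$ there is $\kappa$ such that $\kappa$-SAT cannot be decided in time $O(2^{(1-\xi)N})$.

We use the Sparsification Lemma (Impagliazzo, Paturi, and Zane 2001). For all $\kappa$ and $\xi>0$ there is an integer $\nu$ such that any $\kappa$-CNF can be rewritten, in time $2^{\xi N}N^{O(1)}$, as a disjunction of at most $2^{\xi N}$ $\kappa$-CNFs on the same variables with at most $\nu N$ clauses each.

## Solving S³Ps with general costs

**Bellman systems and linear formulations.** Fix the transitions of an instance and view OPT as a function of $c$. Let $\mathcal U$ be a set of cost functions.

A *Bellman system on $\mathcal U$* is an auxiliary stochastic shortest path problem, on any finite state space, whose transitions do not depend on $c$ and whose costs are affine in $c$. For each $c\in\mathcal U$, it must satisfy the usual assumptions (Bertsekas and Tsitsiklis 1991) and have optimal value $\mathrm{OPT}(c)$ at its initial state. Its size is its number of state-action pairs. Equation 6 of Teichteil-Königsbuch (2012) is such a system on the positive cost functions, and it is no larger than the MDP.

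A *linear formulation on $\mathcal U$* consists of a polyhedron $\mathcal Y$ and an affine map $\lambda$ with
$$\mathrm{OPT}(c)=\min_{y\in\mathcal Y}\langle\lambda(c),y\rangle\qquad\text{for all }c\in\mathcal U.$$
Its size is the number of inequalities defining $\mathcal Y$; variables and equations are free. A Bellman system yields a linear formulation of no greater size through the standard occupation-measure program (see Guillot and Stauffer 2017). The only inequalities of that program say that the occupations of state-action pairs are nonnegative.

The upper bound comes from guessing an order of the states by distance to the goal.

**Theorem 1 (Factorial upper bound).** *For arbitrary rational costs, an optimal policy can be computed in time $n!\,\|\mathcal M\|^{O(1)}$. There is also a Bellman system of size $n!\,\|\mathcal M\|^{O(1)}$ on the set of all cost functions.*

*Proof.* Let $X=\{s\notin G:P^*(s)>0\}$. Call an action $a$ *tight* at $s\in X$ if $\sum_{s'}T(s,a,s')P^*(s')=P^*(s)$.

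A policy is safest if and only if it uses tight actions on $X$ and can reach $G$ from every state of $X$. Necessity follows from the evaluation equation for $P^\pi$. Conversely, the second condition makes all states of $X$ transient. The evaluation equation, with boundary values $1$ on $G$ and $0$ outside $X\cup G$, then has a unique solution. By tightness, this solution is $P^*$.

For tight actions put $\hat T(s,a,s')=T(s,a,s')P^*(s')/P^*(s)$. Along a path from $s_0$ to $G$, these factors multiply to the probability of the path divided by $P^*(s_0)$. Hence, for safest $\pi$, $C^\pi$ is the expected total cost under $\hat T$.

Given a linear order of $X$, retain at each $s\in X$ the tight actions that have a successor in $G$ or an earlier successor in $X$. Discard the order if some state retains no action. Every policy that uses retained actions on $X$ is safest. Every safest policy arises in this way, from an order by distance to $G$ in its transition graph.

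Each remaining order thus defines an MDP with transitions $\hat T$ in which all policies are proper. Linear programming solves it in polynomial time, whatever the signs of the costs, and the best result over all orders is optimal. For the Bellman system, take the disjoint union of these MDPs and add an initial state that chooses the order at no cost. □

**Illustrative example.** The following *chain gadget* underlies all our lower bounds. It has a goal $g$, states $r$ and $z$, and *pointer states* $1,\dots,k$.

- A pointer state $v$ has one action for each $v'\in([k]\setminus\{v\})\cup\{g\}$. This action *points to* $v'$: it leads to $v'$ or to $z$, each with probability $1/2$.
- State $r$ has one action for each $v\in[k]$, which leads to $v$ surely.
- State $z$ has a single action. It stays in $z$ with probability $5/6$ and otherwise moves to $r$.

The loop at $z$ costs $-1$, and all other transitions from non-goal states cost $1$.

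Take $k=3$ and the chain $r\to2\to3\to1\to g$. The expected costs from $1$, $3$, $2$ and $z$ are $-4$, $-6$, $-7$ and $-10$. A chain that omits one pointer state gives only $-6$ at $z$. A chain that closes into a cycle never reaches the goal. So the best safest policies from $z$ are the six complete chains.

These chains are equally good from $z$, but they distribute the values $-4,-6,-7$ differently. An outside state that jumps randomly into the gadget is sensitive to this distribution. Dynamic programming over subsets records which states a chain contains, and forgets their order.

## Evaluating circuits on permutations with S³Ps

We now let outside states compute with the values of the pointer states. Fix $k\ge2$ and define the distinct positive integers
$$w_d=2^k-2^{k-d}\qquad(d\in[k]).$$

A *min-circuit* has inputs $y_1,\dots,y_k$ and gates $u_1,\dots,u_t$. Gate $u_i$ has a nonempty list of rational *forms*
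$$\beta+\sum_{v\in[k]}\alpha_vy_v+\sum_{j<i}\alpha'_ju_j,\qquad \alpha_v,\alpha'_j\ge0. \tag{1}$$
A *selection* $\theta$ chooses one form per gate. For a permutation $\sigma$ of $[k]$, let $F(\sigma,\theta)$ be the resulting value of $u_t$ on the inputs $y_v=-w_{\sigma(v)}$. Put $F(\sigma)=\min_\theta F(\sigma,\theta)$. Since the coefficients are nonnegative, $F(\sigma)$ is obtained by letting every gate take the minimum of its forms.

**Lemma 1.** *From a min-circuit one can construct, in polynomial time, a rational $\mu>0$ and an almost-unit instance with $k+t+5$ states, with the following property. The pairs $(\sigma,\theta)$ correspond to distinct safest policies, of costs $\mu F(\sigma,\theta)$. Every other safest policy is strictly more expensive than all of these.*

*Proof.* Start with the chain gadget. For a policy, let $d(v)\in[k]\cup\{\infty\}$ be the number of pointers followed from $v$ to $g$. Let $v_0$ be the state chosen at $r$, and put $\ell=d(v_0)$. If $\ell=\infty$, the goal is unreachable from $z$. Otherwise it is reachable from every state, so the policy is proper.

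Let $J$ be the expected total cost of a proper policy, and put $h=J(z)+2$. If $v$ points to $v'$, then $J(v)=(h+J(v'))/2$. Therefore $J(v)=h(1-2^{-d(v)})$, where $2^{-\infty}=0$. Also $J(z)=-4+J(r)=-3+J(v_0)$, which gives $h=-2^\ell$. Hence
$$J(z)=-2^\ell-2,\qquad J(v)=-2^\ell\bigl(1-2^{-d(v)}\bigr). \tag{2}$$
When $\ell=k$, the map $d$ is a permutation $\sigma$, and $J(v)=-w_{\sigma(v)}$. Each permutation arises from exactly one choice of actions in the gadget.

Next put $K=2^{k+1}\ge8$. Add a state $e$ that moves to $g$ with probability $1/K$ and otherwise stays, so that $J(e)=K$. All added transitions, here and below, cost $1$.

Choose an integer $\Lambda\ge1$ such that every form satisfies $|\beta|\le\Lambda$ and $\sum\alpha_v+\sum\alpha'_j\le\Lambda/2$. Add a state for each gate $u_i$, with one action per form. The action for (1) leads

- to $v$ with probability $\Lambda^{-i}\alpha_v$;
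- to $u_j$ with probability $\Lambda^{j-i}\alpha'_j$;
- to $e$ with probability $(3-4\rho+\Lambda^{-i}\beta)/K$, where $\rho=\sum_j\Lambda^{j-i}\alpha'_j$;
- to $g$ otherwise.

The first two items total at most $1/2$, and the third lies in $[0,4/K]$. So this is a probability distribution. Its evaluation equation rearranges to
$$\Lambda^i\bigl(J(u_i)-4\bigr)=\beta+\sum_v\alpha_vJ(v)+\sum_{j<i}\alpha'_j\Lambda^j\bigl(J(u_j)-4\bigr).$$
Thus $J(u_t)-4=\Lambda^{-t}F(\sigma,\theta)$ when $\ell=k$. For every proper policy, (2) and induction give $|J(u_i)|\le K+i$.

Finally put $\tau=1/(4(K+t+4))$. The initial state $s_0$ has one action. It leads to $z$ with probability $1/2$, to $u_t$ with probability $\tau$, to $e$ with probability $(2^{k-1}-4\tau)/K$, and otherwise to $g$. A policy of the whole instance is still proper exactly when $\ell<\infty$, and then
$$J(s_0)=\tfrac12\bigl(2^k-2^\ell\bigr)+\tau\bigl(J(u_t)-4\bigr).$$
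The second term lies in $[-1/4,1/4]$. The first is zero if $\ell=k$ and at least $1$ otherwise. The lemma follows with $\mu=\tau\Lambda^{-t}$. □

Since $s_0$ can move to $z$, requiring maximal goal probability only at $s_0$ would select the same policies. Our lower bounds therefore hold under that convention too.

**Reading positions.** A *guess* on $B\subseteq[k]$ is a map $\gamma:B\to[k]$. It is *true* if $\gamma=\sigma|_B$. The expression $Q(\gamma)=\sum_{v\in B}(w_{\gamma(v)}^2+2w_{\gamma(v)}y_v)$ is a form, and its value is
$$Q(\gamma)=\sum_{v\in B}\bigl(w_{\gamma(v)}-w_{\sigma(v)}\bigr)^2-\sum_{v\in B}w_{\sigma(v)}^2. \tag{3}$$
The first sum is zero for the true guess and at least $1$ for any other. The second sum depends on $\sigma$. Over a partition of $[k]$, however, the second sums add up to the constant $W=\sum_dw_d^2$.

## Lower bounds on computation time

A permutation of $[k]$ holds about $k\log_2k$ bits. For a tight bound we can afford only a small multiple of $k$ gates, so each gate must check about $\log k$ clauses or more. These clauses may involve as many different pointer states. A gate with polynomially many forms cannot guess all their positions.

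We therefore first collect the truth values of all literals into one large integer, in clause order, as in the usual reductions to Subset Sum. We then remove its digits one at a time. To do both with nonnegative coefficients, we represent an integer $Y$ by the two squares $(Y+\delta)^2$ and $(Y-\delta)^2$.

**Lemma 2.** *Let $B_1,\dots,B_p$ partition $[k]$, and let $D\ge2$ and $R\ge1$. For each $i$, let a table $\varphi_i$ map the guesses on $B_i$ to $\{0,\dots,D-1\}^R$. Suppose that $\varphi(\sigma)=\sum_i\varphi_i(\sigma|_{B_i})$ also lies in this set for every permutation $\sigma$. Let $Z_1,\dots,Z_R\subseteq\{0,\dots,D-1\}$ be nonempty.*

*In time polynomial in $D$ and the size of the tables, one can construct a min-circuit with $2(p+R)+3$ gates such that $F(\sigma)=-1$ if $\varphi(\sigma)\in Z_1\times\dots\times Z_R$, and $F(\sigma)\ge1$ otherwise.*

*Proof.* The circuit is a sequence of pairs of gates $(U^+,U^-)$, followed by an output gate. Each pair has a fixed *width* $\delta>0$. We say that it *holds* $(V,Y)$ if $U^\pm=V+(Y\pm\delta)^2$.

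For $|x|\le\delta$, the expression
$$\Psi(x)=\frac{\delta+x}{2\delta}\,U^++\frac{\delta-x}{2\delta}\,U^-+x^2-\delta^2$$
is a form. Expanding the squares shows that
$$\Psi(x)=V+(Y+x)^2\quad\text{if the pair holds }(V,Y). \tag{4}$$
Whatever the values of the pair,
$$\Psi(x)\ge\min(U^+,U^-)-\delta^2. \tag{5}$$
Below, $\Psi$ always refers to the preceding pair.

Put $E=16D$ and $\Delta=2DE^R$. For a vector $x\in\{0,\dots,D-1\}^R$, write $\langle x\rangle=\sum_{j=1}^Rx_jE^j$. Then $\sum_{i\le j}x_iE^i\le2DE^j$ for every $j$. In particular, $0\le\langle x\rangle\le\Delta$.

*Collecting the digits.* Put $\delta_i=(p-i+1)\Delta$ and $\Gamma=((p+2)\Delta)^2+1$. The first pair has width $\delta_0$ and consists of constants holding $(\Gamma W,0)$. For $i=1,\dots,p$, add a pair of width $\delta_i$ defined by
$$U^\pm=\min_{\gamma:B_i\to[k]}\Bigl[\Psi\bigl(\langle\varphi_i(\gamma)\rangle\pm\delta_i\bigr)+\Gamma Q(\gamma)\Bigr].$$
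The argument of $\Psi$ has absolute value at most $\Delta+\delta_i=\delta_{i-1}$, as required.

Suppose the preceding pair holds $(V,Y)$ with $0\le Y\le\Delta$. The square in (4) then lies in $[0,\Gamma)$. By (3), the true guess attains both minima. So the new pair holds
$$\Bigl(V-\Gamma\sum_{v\in B_i}w_{\sigma(v)}^2,\ \ Y+\langle\varphi_i(\sigma|_{B_i})\rangle\Bigr).$$
The second component is a partial sum of $\langle\varphi(\sigma)\rangle$, so it stays in $[0,\Delta]$. After $p$ steps, the pair has width $\Delta$ and holds $(0,\langle\varphi(\sigma)\rangle)$.

*Testing the digits.* For $j=R,R-1,\dots,1$, add a pair of width $E^j/8=2DE^{j-1}$ defined by
$$U^\pm=\min_{a\in Z_j}\Psi\bigl(-aE^j\pm E^j/8\bigr).$$
The preceding width is $2DE^j$, so these are forms.

Write $\varphi(\sigma)=(x_1,\dots,x_R)$. Suppose the preceding pair holds $(0,x_jE^j+Y')$, where $Y'=\sum_{i<j}x_iE^i\in[0,E^j/8]$. By (4), the form indexed by $a$ has value
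$$\bigl((x_j-a)E^j+Y'\pm E^j/8\bigr)^2.$$
This is at most $E^{2j}/16$ if $a=x_j$, and at least $9E^{2j}/16$ otherwise. So if $x_j\in Z_j$, the new pair holds $(0,Y')$. If $x_j\notin Z_j$, both new gates have value at least $9E^{2j}/16$.

The output gate has the single form $\Psi(0)-1$. If every digit passes its test, the output is $-1$. Otherwise let $j$ be the largest failing index. Applying (5) at each later step shows that the output is at least
$$\frac9{16}E^{2j}-\sum_{i=1}^j\frac{E^{2i}}{64}-1\ \ge\ \frac12E^{2j}-1\ \ge\ 1.$$
All coefficients have polynomially many bits. □

**Theorem 2 (Factorial time).** *Assume SETH. For every $\varepsilon\in(0,1)$ there is $C$ such that no algorithm decides whether $\mathrm{OPT}<0$ in time $O((n!)^{1-\varepsilon})$ on almost-unit instances with $\|\mathcal M\|\le n^C$.*

*Proof.* Choose $\kappa$ from SETH with $\xi=\varepsilon/5$. Sparsify a given $\kappa$-CNF into at most $2^{\varepsilon N/4}$ formulas with at most $\nu N$ clauses each. Consider one of them; we may assume that it has no empty clause and that $N$ is large.

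Let $L$ be the largest integer with $L2^L\le N$, and put $k=\lceil N/L\rceil$. Then $2^L\le k$ and $k\sim N/\log_2N$. Pad to $kL$ variables and give $L$ of them to each $v\in[k]$.

For a nondecreasing map $h:[k]\to\{0,\dots,2^L-1\}$, let $\sigma$ encode the assignment in which the variables of $v$ are the bits of $h(\sigma(v))$. By sorting, every assignment is encoded by some pair $(h,\sigma)$. There are $\binom{k+2^L-1}{k}\le4^k$ maps $h$, and we build one instance for each.

Put $b=\lceil8/\varepsilon\rceil$ and $p=R=\lceil k/b\rceil$. Split $[k]$ into $p$ blocks of size at most $b$. Split the clauses into $R$ groups of at most $\nu bL$ clauses. Within each group, give every literal occurrence its own bit position. The truth values of a group then form a digit below
$$D=2^{\kappa\nu bL}\le k^{\kappa\nu b}.$$

Let $\varphi_i(\gamma)$ set exactly the bits of those occurrences whose variable belongs to block $B_i$ and which are true under $h\circ\gamma$. Different blocks set different bits, so $\varphi(\sigma)$ lists the truth values of all occurrences. Let $Z_j$ consist of the digits in which every clause of group $j$ has a bit set.

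Apply Lemmas 2 and 1. The resulting instance has $\mathrm{OPT}=-\mu$ if some $\sigma$ encodes a satisfying assignment, and $\mathrm{OPT}\ge\mu$ otherwise. Each table has at most $k^b$ entries. So the instance is built in polynomial time and has size at most $n^C$, where $C$ depends only on $\varepsilon$. Its number of states is
$$n=k+4p+8\le(1+\varepsilon/2)k+12.$$
Hence $\log_2n!\le(1+\varepsilon/2+o(1))N$.

An algorithm as in the statement would decide the original formula in time
$$2^{\varepsilon N/4}\cdot4^k\cdot2^{(1-\varepsilon)(1+\varepsilon/2+o(1))N}\le2^{(1-\varepsilon/4+o(1))N}.$$
This contradicts the choice of $\kappa$. □

The reduction uses only the sign of OPT. The same bound therefore holds for approximating OPT within any positive multiplicative factor.

**Few actions per state.** With at most $d$ actions per state, enumerating policies takes time $d^n\|\mathcal M\|^{O(1)}$. Under ETH, the base must indeed grow as a power of $d$.

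**Proposition 1.** *Assume ETH. There are $a>0$ and $d_0$ such that, for every fixed $d\ge d_0$, no algorithm decides whether $\mathrm{OPT}<0$ in time $d^{an}\|\mathcal M\|^{O(1)}$ on almost-unit instances with at most $d$ actions per state.*

*Proof.* By ETH and sparsification, there are $\xi>0$ and $\nu$ such that 3-CNFs with at most $\nu N$ clauses cannot be decided in time $O(2^{\xi N})$. Put $L=\lfloor\log_2d\rfloor-1\ge3$ and $q=2^L$. Let $k$ be the least multiple of $q$ with $kL\ge N$. Split $[k]$ into consecutive intervals $I_1,I_2,\dots$ of length $q$, and put $I_0=\{g\}$.

In the chain gadget, let states of $I_j$ point only into $I_j\cup I_{j-1}$, and let $r$ lead only into the last interval. A complete chain must exhaust each interval before leaving it. So the policies with $\ell=k$ give exactly the permutations that preserve every interval. Lemma 1 holds for these permutations, with the same proof.

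Repeat the reduction of Theorem 2 with three changes:

- Use singleton blocks, and keep only the $q$ guesses in the appropriate interval. The true guess is among them.
- Use groups of at most $\lfloor L/3\rfloor$ clauses, with $D=q$.
- Enumerate the maps $h$ that are nondecreasing on each interval. There are at most $4^k$, and they still encode every assignment.

Every state now has at most $2q\le d$ actions. Moreover $n=O(N/L+d)$, with a constant independent of $d$. The assumed algorithm would decide satisfiability in time $2^{O(a+1/L)N}N^{O(1)}$ for fixed $d$. For small $a$ and large $d$, this is $O(2^{\xi N})$, a contradiction. □

## Lower bounds on update equations

We now drop the complexity hypotheses. We build an instance with $k!$ tied optimal policies, in which each of a few gates observes a constant number of positions. Small changes to the costs of these gates add local functions of the permutation to the objective. A linear formulation must certify the optimum under all these changes, and we show that each of its inequalities helps with only a few permutations.

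This is the rectangle method of Yannakakis (1991), combined with a lifting argument. The general lifting theorem of Kothari, Meka, and Raghavendra (2017) has an unspecified constant in the exponent. We need that constant to approach $1$, so we give a direct proof for a suitable function.

For every $\delta>0$ there are a degree $D$ and infinitely many $m$ with a simple $D$-regular graph $H$ on $[m]$ such that

> (E) any two disjoint sets of at least $\delta m$ vertices are joined by an edge.

This follows from the expander mixing lemma for non-bipartite Ramanujan graphs (see Hoory, Linial, and Wigderson 2006). Write $N[i]$ for vertex $i$ together with its neighbours. The next lemma uses the spanning-tree certificates of distributed computing (see Korman, Kutten, and Peleg 2010).

**Lemma 3.** *Let $H$ satisfy (E), and let $\Sigma=\{\bot\}\cup[m]^3$. There is a function $f=1+\sum_{i=1}^mf_i$ on $\Sigma^m$, with $f_i$ depending only on the coordinates in $N[i]$, such that $f\ge0$ and $f(\bot^m)=1$. Moreover, for every $I\subseteq[m]$ with $|I|\ge3\delta m$, some zero of $f$ equals $\bot$ outside $I$.*

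*Proof.* Call $\bot$ *blank*, and read any other label as a triple (name, parent, count). A non-blank vertex is a *root* if it is its own parent. The *children* of $i$ are its non-blank neighbours with parent $i$. A non-blank vertex $i$ is *faulty* unless all of the following hold:

1. Its non-blank neighbours have the same name as $i$.
2. Its count is $1$ plus the sum of the counts of its children.
3. If it is a root, its name is $i$ and its count is at least $\delta m$.

Put $f_i=m\cdot\mathbf 1[i\text{ is faulty}]-\mathbf 1[i\text{ is a root}]$. Then $f(\bot^m)=1$, and $f\ge1$ whenever some vertex is faulty.

Suppose no vertex is faulty. Counts strictly decrease from parent to child, and a vertex is the child of at most one vertex. So a root $i$ and its descendants form a tree with at least $\delta m$ vertices, all named $i$. Two roots would give two disjoint trees with different names. By (E) an edge would join them, violating condition 1. Hence there is at most one root, and $f\ge0$.

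Finally let $|I|\ge3\delta m$. The graph induced on $I$ has a component with at least $\delta m$ vertices. Otherwise some union of components would have size in $[\delta m,2\delta m)$, and it would violate (E) together with the rest of $I$. Label a rooted spanning tree of this component correctly, and leave all other vertices blank. Then $f=0$. □

The next lemma adapts known techniques: partitioning into well-spread pieces (Göös, Pitassi, and Watson 2017), and showing that such pieces realize every pattern (Rossman 2014; Lovett et al. 2022).

We use Janson's inequality (Janson, Łuczak, and Ruciński 2000, Theorem 2.14). Take a random set with independent elements and a finite family of nonempty sets. Let $\mu$ be the expected number of members contained in the random set. Let $\bar\Delta$ be the expected number of ordered pairs of intersecting members, equal ones included, that are both contained in it. Then it contains no member with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

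**Lemma 4.** *Let $f$ be as in Lemma 3. Let $\Omega$ be a set of size $q\ge2$, and let $\mathcal X\subseteq\Omega^m$. Put $s=|\Sigma|$ and $\rho=4m^2s\ln(qs)$. For a tuple $a$ of maps $a_i:\Omega\to\Sigma$, write $a(x)=(a_i(x_i))_{i\in[m]}$. If the matrix $(f(a(x)))_{a,\,x\in\mathcal X}$ is a sum of $R$ nonnegative matrices of rank at most one, then*
$$R\ge\frac{|\mathcal X|}{2\rho^mq^{3\delta m}}.$$

*Proof.* The support of each summand is a rectangle $\mathcal A\times X$ containing no zero of the matrix. For uniformly random $a$, define its weight as
$$\sum_{x\in X}\Pr[a\in\mathcal A\text{ and }a(x)=\bot^m].$$
The rectangles cover all pairs with $a(x)=\bot^m$, so their weights total at least $|\mathcal X|s^{-m}$. It suffices to bound each weight by $2\rho^mq^{3\delta m}s^{-m}$.

We remove pieces from $X$ while the remaining set $X'$ has more than $\rho^mq^{3\delta m}$ elements. Choose an inclusion-maximal $J\subseteq[m]$ such that some pattern in $\Omega^J$ is shared by at least $\rho^{-|J|}|X'|$ elements of $X'$. Such a set exists because $\emptyset$ qualifies. The elements with that pattern form the next piece $P$.

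Put $I=[m]\setminus J$. Since $q^{|I|}\ge|P|>q^{3\delta m}$, we have $|I|>3\delta m$. By maximality, any pattern on a nonempty $J'\subseteq I$ is shared by at most $\rho^{-|J'|}|P|$ elements of $P$.

Let $\zeta$ be a zero of $f$ that is blank outside $I$. For $x\in P$, let $\mathcal E_x$ be the event that $a_i(x_i)=\zeta_i$ for all $i\in I$. These are containment events for the random set $\{(i,\omega)\in I\times\Omega:a_i(\omega)=\zeta_i\}$, and $\mu=|P|s^{-|I|}$. Grouping pairs by the set $J'\subseteq I$ on which they agree gives
$$\bar\Delta\le\mu^2\sum_{\emptyset\ne J'\subseteq I}(s/\rho)^{|J'|}\le\mu^2\bigl(e^{ms/\rho}-1\bigr)\le\frac{2ms}{\rho}\,\mu^2.$$
So the probability that no $\mathcal E_x$ occurs is at most $\exp(-\rho/(4ms))=(qs)^{-m}$.

Now suppose $a\in\mathcal A$ and $a(x)=\bot^m$ for some $x\in P$. All elements of $P$ agree on $J$. If some $\mathcal E_{x'}$ occurred, we would have $a(x')=\zeta$, a zero inside the rectangle. Thus no $\mathcal E_{x'}$ occurs, and each $x\in P$ contributes at most $(qs)^{-m}$ to the weight.

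All pieces together therefore contribute at most $s^{-m}$. The remaining elements contribute at most $\rho^mq^{3\delta m}s^{-m}$. □

**Theorem 3 (Factorial size).** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for infinitely many $n$, some almost-unit instance with $n$ states and size at most $n^C$ has the following property. Every linear formulation, and hence every Bellman system, on any open neighbourhood of its cost function has size at least $(n!)^{1-\varepsilon}$.*

*Proof.* Put $\delta=\varepsilon/12$ and $b=\lceil14/\varepsilon\rceil$. Take a large $D$-regular graph $H$ on $[m]$ satisfying (E). Let $k=bm$, and split $[k]$ into blocks $B_1,\dots,B_m$ of size $b$. By restricting to the blocks, we view a permutation as an element of $\Omega^m$, where $\Omega=[k]^b$.

For $i\le m$, let gate $u_i$ have the forms $Q(\gamma)$ for all guesses $\gamma$ on $\bigcup_{j\in N[i]}B_j$. Let the output gate have the single form $\sum_{i\le m}u_i$. Lemma 1 gives an instance of polynomial size with $n=k+m+6$ states. Call its cost function $c^0$. Under any policy, state $u_i$ is visited at most once, with a probability $p_i>0$ that does not depend on the policy.

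Each block is read by $D+1$ gates. By (3), $F(\sigma,\theta)\ge-(D+1)W$, with equality exactly when all guesses are true. So there is exactly one optimal policy $\pi_\sigma$ for each permutation $\sigma$, and there are no others.

Let $(\mathcal Y,\lambda)$ be a linear formulation of size $R$ on an open set $\mathcal U\ni c^0$.

*Each permutation gives a point of $\mathcal Y$.* Slightly lower the costs of the $m$ actions that $\pi_\sigma$ uses at $u_1,\dots,u_m$. This gives a cost function $c_\sigma\in\mathcal U$ near which $\pi_\sigma$ is the only optimal policy. Let $y_\sigma\in\mathcal Y$ be optimal for $c_\sigma$. The affine function $c\mapsto\langle\lambda(c),y_\sigma\rangle-C^{\pi_\sigma}(c)$ is nonnegative near $c_\sigma$ and vanishes at $c_\sigma$. It is therefore identically zero:
$$\langle\lambda(c),y_\sigma\rangle=C^{\pi_\sigma}(c)\qquad\text{for all }c. \tag{6}$$

*Each tuple $a$ gives a valid inequality.* A guess $\gamma$ of gate $u_i$ determines the labels $a_j(\gamma|_{B_j})$ for $j\in N[i]$, and hence a value of $f_i$. Obtain $c_a$ from $c^0$ by adding $\eta/p_i$ times this value to the cost of every transition of that action, for all $i$ and $\gamma$. Then
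$$C^{\pi_\sigma}(c_a)=\mathrm{OPT}(c^0)-\eta+\eta f(a(\sigma)). \tag{7}$$
There are finitely many tuples and policies. So we can fix $\eta>0$ such that every $c_a$ lies in $\mathcal U$ and has an optimal policy among the $\pi_\sigma$. Since $f\ge0$, the affine function
$$y\longmapsto\langle\lambda(c_a),y\rangle-\mathrm{OPT}(c^0)+\eta$$
is nonnegative on $\mathcal Y$.

By Farkas' lemma, this function coincides on $\mathcal Y$ with a nonnegative combination of the constant $1$ and the slacks of the $R$ inequalities. The coefficients depend only on $a$. Evaluate at $y_\sigma$ and use (6) and (7). This expresses the matrix $(f(a(\sigma)))_{a,\sigma}$ as a sum of $R+1$ nonnegative matrices of rank at most one.

*Counting.* Apply Lemma 4 with $\mathcal X$ the set of permutations and $q=k^b$. Here $\rho=O(m^5\log m)$, so $\rho\le k^6$ for large $m$. Therefore
$$R+1\ge\frac{k!}{2k^{6m}k^{3\delta k}}=k^{(1-6/b-3\delta-o(1))k}.$$
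On the other hand, $n!=k^{(1+1/b+o(1))k}$. The ratio of the exponents is at least $1-7/b-3\delta-o(1)\ge1-3\varepsilon/4-o(1)$. Hence $R\ge(n!)^{1-\varepsilon}$ for large $m$. □

All cost functions near $c^0$ have exactly one negative entry. If that entry is made positive, the same MDP is solved by its ordinary Bellman equation.

## Conclusion

The positivity assumption in the optimality equations for S³Ps cannot be dropped cheaply, even for one transition. Over deterministic stationary policies, the worst-case complexity becomes $(n!)^{1-o(1)}$ up to polynomial factors. For general algorithms this rests on SETH. For linear formulations and Bellman systems it is unconditional.

The factorial instances use exponentially small probabilities and polynomially many actions per state, with an exponent that depends on $\varepsilon$. We do not know whether the bounds persist when the probabilities come from a fixed finite set. The best base of the exponential for a fixed number of actions also remains open.
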